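# A short proof that a single linear program finds the nucleolus

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cooperative games; Nucleolus; Linear programming

**Abstract.** Puerto and Perea expressed the nucleolus of an $n$-person game, taken over the pre-imputations, as the solution of one linear program with $O(4^n)$ variables and constraints and with constraint coefficients in $\{-1,0,1\}$. The objective depends on a parameter $\delta>0$, which must be small, and the solution is unique in the allocation and excess variables. We give a short proof of this theorem. Its key step is that feasible points with the same tight constraints can be improved in the same direction, so only finitely many directions matter. The proof also shows that one $\delta$ serves all games with $n$ players.

## 1. Introduction

This paper gives a simpler proof that the nucleolus, introduced by Schmeidler [7], can be obtained from one linear program. Kohlberg [2] found the first such program, which minimizes a weighted sum of the sorted excesses and is extremely large. Owen [5] reduced it to $O(4^n)$ constraints, some with very large coefficients. Maschler et al. [3] kept the coefficients in $\{-1,0,1\}$ but used a sequence of programs. Puerto and Perea [6, Theorem 3.1] achieved both features in a single program. They weight the sorted excesses by $1,\delta,\delta^2,\dots$ and apply the linearization of Ogryczak and Tamir [4].

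It is easy to see that the nucleolus beats any *given* competitor once $\delta$ is small. The difficulty is to find one $\delta$ for infinitely many competitors. The usual way to replace a lexicographic objective by a weighted one is to compare extreme points; see Sherali and Soyster [9] and Tijs [10] for results of this type. The proof in [6] follows that route after fixing the permutation that sorts the optimal excesses. The route needs additional care here. The weighted sum is only piecewise linear in the excesses, and the polyhedron of allocations and excesses contains lines, so it has no extreme points.

In this paper we group the competitors by the constraints that they satisfy with equality. There are finitely many groups, and a direction that improves one member of a group improves them all. This settles the difficulty in a few lines, without extreme points, compactness, duality, a fixed permutation or numerical estimates. The only fact we need from linear programming is that a feasible program whose objective is bounded below attains its minimum [8].

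The ingredients are classical. The weighting idea goes back to [2], the program is that of [6], and our Step 1 reproves the identity of [4]. Comparing polynomials in a small parameter is the perturbation device of Charnes [1], and it is a textbook fact that tight constraints determine feasible directions. Our contribution is the short argument that these give together.

Section 2 fixes the notation and Section 3 contains the whole proof. Section 4 adds an explicit value of $\delta$, Section 5 gives an example, and Section 6 concludes.

## 2. Background

A cooperative TU-game consists of a player set $N=\{1,\dots,n\}$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We assume $n\ge2$, since the one-player case is trivial. Let $m=2^n-2$, and let $S_1,\dots,S_m$ be the coalitions other than $\emptyset$ and $N$. Write $x(S)=\sum_{j\in S}x_j$. The set of *pre-imputations* and the *excesses* are

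$$I=\{x\in\mathbb R^n: x(N)=v(N)\},\qquad e_i(x)=v(S_i)-x(S_i),\quad i=1,\dots,m.$$

For $\theta\in\mathbb R^m$, let $\theta^\downarrow=(\theta_{(1)},\dots,\theta_{(m)})$ list its entries in non-increasing order, and let $<_L$ denote the strict lexicographic order. As in [6], the *nucleolus* $x^*$ is the unique point of $I$ that lexicographically minimizes $e(x)^\downarrow$. It is also called the prenucleolus. Its existence and uniqueness are classical, and Remark 3.2 recovers both.

Put $\theta^*=e(x^*)$ and

$$P=\{(\theta,x)\in\mathbb R^m\times I:\ \theta_i\ge e_i(x),\ i=1,\dots,m\}.$$

Lowering an entry of $\theta$ lowers $\theta^\downarrow$ lexicographically. Hence $(\theta^*,x^*)$ is the only point of $P$ that lexicographically minimizes $\theta^\downarrow$.

Finally, for fixed $a,a'\in\mathbb R^m$,

$$a'<_L a\quad\Longrightarrow\quad\sum_{k=1}^m\delta^{k-1}a'_k<\sum_{k=1}^m\delta^{k-1}a_k\quad\text{for all sufficiently small }\delta>0,\tag{1}$$

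because near zero a polynomial has the sign of its lowest-order nonzero term.

## 3. The main result

For $0<\delta<1$, set $\lambda_k=\delta^{k-1}$ for $k=1,\dots,m$, and $\lambda_{m+1}=0$. The program of [6], in the variables $z=(\theta,x,t,d)$, is

$$\begin{aligned}\min\quad& c_\delta(z)=\sum_{k=1}^m(\lambda_k-\lambda_{k+1})\Big(kt_k+\sum_{i=1}^m d_{i,k}\Big)\\ \text{s.t.}\quad& d_{i,k}\ge\theta_i-t_k,\quad d_{i,k}\ge0,\qquad i,k=1,\dots,m,\\ &(\theta,x)\in P.\end{aligned}\tag{2}$$

It has $m^2+2m+n=O(4^n)$ variables and $2m^2+m+1=O(4^n)$ constraints, and every constraint coefficient is $-1$, $0$ or $1$.

**Theorem 3.1.** *For each $n\ge2$ there is $\delta_n\in(0,1)$ with the following property. For every $n$-player TU-game and every $0<\delta<\delta_n$, program (2) has an optimal solution, and every optimal solution satisfies $(\theta,x)=(\theta^*,x^*)$.*

**Proof.** *Step 1: the objective.* Let $z$ be feasible, and let $K$ index $k$ largest entries of $\theta$. Then

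$$kt_k+\sum_{i=1}^m d_{i,k}\ \ge\ \sum_{i\in K}(t_k+d_{i,k})\ \ge\ \theta_{(1)}+\dots+\theta_{(k)}.\tag{3}$$

Equality holds for all $k$ if $t_k=\theta_{(k)}$ and $d_{i,k}=\max\{\theta_i-t_k,0\}$. Call this feasible point the *completion* of $(\theta,x)$. It does not depend on $\delta$. Multiplying (3) by $\lambda_k-\lambda_{k+1}>0$ and summing over $k$ gives

$$c_\delta(z)\ge\sum_{k=1}^m\delta^{k-1}\theta_{(k)},\quad\text{with equality for completions.}\tag{4}$$

The right side of (3) is at least $\frac km\sum_i e_i(x)$. This quantity is constant on $I$, because all players belong to the same number of coalitions $S_i$. So (2) is feasible and bounded below, and it has an optimal solution.

*Step 2: one point at a time.* Call a feasible point $z$ *improvable* if some $(\theta',x')\in P$ has $\theta'^\downarrow<_L\theta^\downarrow$. It suffices to show that no improvable point is optimal. If $z$ is improvable and $z'$ is the completion of such a pair $(\theta',x')$, then (1) and (4) give

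$$c_\delta(z'-z)<0\quad\text{for all sufficiently small }\delta>0.\tag{5}$$

So far, how small $\delta$ must be depends on $z$.

*Step 3: all points at once.* Write the constraints of (2) as $Az\ge b$. The matrix $A$ depends only on $n$, since the game enters only through $b$. The *tight set* of a feasible point is the set of rows in which it gives equality.

For each set $R$ of rows that is the tight set of an improvable point of some $n$-player game, choose one such game and point $z$. Take $z'$ as in Step 2 and put $h_R=z'-z$. The rows in $R$ are tight at $z$ and satisfied at $z'$, so

$$(Ah_R)_r\ge0\quad\text{for all }r\in R.\tag{6}$$

There are finitely many sets $R$. By (5), there is therefore $\delta_n\in(0,1)$ such that $c_\delta(h_R)<0$ for all these $R$ and all $0<\delta<\delta_n$.

Fix such a $\delta$. Let $w$ be any improvable point of any $n$-player game, and let $R$ be its tight set. For small $\varepsilon>0$ the point $w+\varepsilon h_R$ is feasible: the rows in $R$ hold by (6), and the other rows have slack at $w$. This point costs less than $w$, so $w$ is not optimal. $\square$

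**Remark 3.1.** The uniqueness asserted in [6] must be read, as above, as uniqueness of $(\theta,x)$. The auxiliary variables are never unique: subtracting $1$ from $t_m$ and adding $1$ to every $d_{i,m}$ preserves feasibility and cost.

**Remark 3.2.** The proof produces a point that is not improvable without assuming that one exists. It therefore also proves that the nucleolus exists.

For completeness, here is a version of the usual midpoint argument for uniqueness. Let $x$ and $x'$ both be lexicographic minimizers. Put $a=e(x)$, $a'=e(x')$ and $\bar a=(a+a')/2=e((x+x')/2)$, so that $a^\downarrow=a'^\downarrow$. For each $k$, the sum of the $k$ largest entries of $\bar a$ is at most the corresponding sum for $a$. Thus $\bar a^\downarrow\le_L a^\downarrow$, and minimality forces equality. Now $a$, $a'$ and their midpoint have the same Euclidean norm, so $a=a'$. The excesses of the singletons then give $x=x'$.

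**Remark 3.3.** The same proof applies when $I$ is replaced by a nonempty polyhedron $X=\{x:Bx\ge g\}$ that is bounded or contained in $I$. Indeed, $X$ is convex and $\sum_i e_i(x)$ is bounded below on it. The rows of $B$ become part of $A$, and the threshold depends only on $n$ and $B$. This covers the extension to polytopes mentioned in [6]. In particular, it covers the nucleolus over the imputation set $\{x\in I: x_j\ge v(\{j\})\text{ for all }j\}$ whenever that set is nonempty, and there the coefficients remain in $\{-1,0,1\}$.

## 4. Computational aspects

Theorem 3.1 needs no estimate of $\delta$, but a user of (2) does. The estimate proposed in [6, Lemma 3.1] depends on the game. The following one, for the nucleolus over $I$, does not. It is a supplement to the theorem, obtained by the standard determinant technique. We use the fact that a polyhedral cone containing no line is generated by its extreme rays [8].

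**Proposition 4.1.** *The conclusion of Theorem 3.1 holds for every $n$-player game whenever $0<\delta\le1/(1+n^{n/2})$.*

**Proof.** Let $z^*$ be the completion of $(\theta^*,x^*)$, and let $z$ be feasible with $(\theta,x)\ne(\theta^*,x^*)$. Since (2) has an optimal solution, it suffices to show that $c_\delta(z)>c_\delta(z^*)$.

Put $y=x^*-x$. Renumber the coalitions so that $\theta^*_k$ is non-increasing in $k$, breaking ties so that larger values of $y(S_k)$ come first. Sorting $\theta$ can only increase $\sum_k\delta^{k-1}\theta_k$, so (4) gives

$$c_\delta(z)-c_\delta(z^*)\ \ge\ \sum_k\delta^{k-1}(\theta_k-\theta_k^*)\ \ge\ \sum_k\delta^{k-1}y(S_k)=:L(y).$$

If $y=0$, then $\theta\ge\theta^*$ and $\theta\ne\theta^*$, so the middle sum is positive. Otherwise $y$ is a nonzero point of the cone

$$C=\{u\in\mathbb R^n:\ u(N)=0,\ \ u(S)\ge u(S')\text{ for all }S,S'\subseteq N\text{ with }y(S)\ge y(S')\}.$$

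Comparing singletons with $\emptyset$ shows that $C$ contains no line. Hence it suffices to prove $L(u)>0$ for one generator $u$ of each extreme ray.

Such a ray satisfies $n-1$ independent homogeneous equations with coefficients in $\{-1,0,1\}$. Take for $u$ the vector of signed maximal minors of this system, oriented along the ray. Up to sign, each $u(S)$ is then an $n\times n$ determinant with entries in $\{-1,0,1\}$. It is therefore an integer, and $|u(S)|\le H:=n^{n/2}$ by Hadamard's inequality.

For small $\varepsilon>0$, the excesses $e_k(x^*-\varepsilon u)=\theta_k^*+\varepsilon u(S_k)$ are non-increasing in $k$, by the numbering and because $u\in C$. Since $x^*-\varepsilon u\in I\setminus\{x^*\}$, the first nonzero number $u(S_r)$ must be positive, and hence at least $1$. Therefore

$$L(u)>\delta^{r-1}\Big(1-\frac{H\delta}{1-\delta}\Big)\ge0.\qquad\square$$

We do not claim that this bound is sharp, and it does not remove the floating-point difficulties discussed in [6].

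## 5. Illustrative example

Let $n=3$ and

$$v(N)=v(\{3\})=v(\{1,2\})=0,\quad v(\{1\})=v(\{2\})=-1,\quad v(\{1,3\})=v(\{2,3\})=-2.$$

The coalitions $\{3\}$ and $\{1,2\}$ force $x_3^*=0$, and then $\{1\}$ and $\{2\}$ force $x^*=(0,0,0)$. For $0<s<1/2$, the allocation $x=(s,s,-2s)$ has sorted excesses

$$(2s,\ -2s,\ -1-s,\ -1-s,\ -2+s,\ -2+s).$$

Let $z(s)$ be the completion of $(e(x),x)$. These infinitely many points come arbitrarily close to the completion $z^*$ of the nucleolus. They all have the same tight set, so Step 3 handles them with one direction. By (4),

$$c_\delta(z(s))-c_\delta(z^*)=s(1-\delta)\big(2-\delta^2(1+\delta)^2\big).$$

The sign does not depend on $s$. It is positive for small $\delta$ and negative for $\delta=0.9$, so the theorem does not hold for every $\delta<1$.

## 6. Conclusions

The theorem of Puerto and Perea follows from three elementary facts. Program (2) minimizes a weighted sum of sorted excesses, small weights reproduce any single lexicographic comparison, and a linear system has finitely many tight sets. The last fact makes the choice of $\delta$ uniform over all feasible points and all $n$-player games.

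## References

[1] Charnes A. Optimality and degeneracy in linear programming. Econometrica 1952;20:160–70.

[2] Kohlberg E. The nucleolus as a solution of a minimization problem. SIAM Journal on Applied Mathematics 1972;23:34–9.

[3] Maschler M, Peleg B, Shapley LS. Geometric properties of the kernel, nucleolus, and related solution concepts. Mathematics of Operations Research 1979;4:303–38.

[4] Ogryczak W, Tamir A. Minimizing the sum of the $k$ largest functions in linear time. Information Processing Letters 2003;85:117–22.

[5] Owen G. A note on the nucleolus. International Journal of Game Theory 1974;3:101–3.

[6] Puerto J, Perea F. Finding the nucleolus of any $n$-person cooperative game by a single linear program. Computers and Operations Research 2013;40:2308–13.

[7] Schmeidler D. The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics 1969;17:1163–70.

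[8] Schrijver A. Theory of linear and integer programming. Chichester: Wiley; 1986. Chapters 7 and 8.

[9] Sherali HD, Soyster AL. Preemptive and nonpreemptive multi-objective programming: relationship and counterexamples. Journal of Optimization Theory and Applications 1983;39:173–86.

[10] Tijs S. Lexicographic optimization on polytopes is linear programming. CentER Discussion Paper 2006-89, Tilburg University; 2006.
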